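# On the Exact Rates at Which Pseudostability Implies Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudostability controls the mean of the generalization error, and stability of the empirical and expected errors controls its fluctuations. We determine exactly how fast the second kind of stability must hold for a symmetric algorithm to generalize. The answer covers a family of pseudostability conditions, in which the average is taken over $m$ of the $n$ training points. When there are no exceptional samples, we also find the worst-case mean squared generalization error up to a universal constant. One ingredient is an $L^1$ version of the Efron–Stein inequality for symmetric functions.

## 1 Introduction

Our starting point is a theorem of Rakhlin, Mukherjee and Poggio [1]. Suppose that, outside a set of samples of probability $\delta$, replacing a training point moves the empirical and expected errors by at most $\beta$. They proved that a symmetric pseudostable algorithm then generalizes if $\beta=o(n^{-1/2})$ and $\delta=o(\beta/n)$, which forces $\delta=o(n^{-3/2})$. They also showed that concentration can fail when $\delta$ is of order $n^{-1/2}$. The Efron–Stein inequality [5] and its moment versions relax the requirement to $\delta=o(1/n)$; see [2]. A second theorem of [1] needs no rates, but assumes a much stronger cross-validation (CV) stability.

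We show that these two theorems are the ends of a single trade-off, and we determine that trade-off exactly. *Pseudostability at scale $m$* averages the CV difference over $m$ training points and holds the rest fixed. Scale $n$ is the pseudostability of [1], and scale $1$ is weaker than CV stability. Pseudostability at scale $m$ guarantees generalization if and only if the rates are as follows.

| Scale | Necessary and sufficient rate for $\beta+\delta$ |
|---|---|
| $m$ bounded | $o(1)$ |
| $m\to\infty$ and $\limsup m/n<1$ | $O(m^{-1/2})$ |
| $m/n\to1$, including the setting of [1] | $o(n^{-1/2})$ |

Sufficiency needs the stability event for only one coordinate. The counterexamples satisfy it for all coordinates at once.

Most recent work concerns uniform stability [10, 11, 12], for which optimal tail bounds are now known [13, 14]. Those results control the loss at individual points. Our hypotheses do not imply such control, even on average (Section 5).

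## 2 Extending McDiarmid's Inequality for Symmetric Functions

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be i.i.d. with law $\mu$, and let $S^{i,z}$ be $S$ with $z_i$ replaced by $z$. For $B\subseteq[n]=\{1,\dots,n\}$, the operator $\mathbb E_B$ integrates out the coordinates in $B$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. All functions are assumed measurable.

**Definition 2.1** *A function $X(S)$ is $(\beta,\delta)$-stable if, on an event of probability at least $1-\delta$,*
$$\forall z,\qquad |X(S)-X(S^{1,z})|\le\beta .$$
*It is strongly $(\beta,\delta)$-stable if, on such an event, this holds for every index $i$ in place of $1$.*

The argument of [1] rests on the following inequality, which we quote in the form given there and use only for comparison.

**Theorem 2.1 (Kutin, Niyogi [3, 4])** *If $|X|\le1$ and $X$ is strongly $(\beta,\delta)$-stable with $0<\beta\le1$, then*
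$$\mathbb P(X-\mathbb EX\ge\epsilon)\le 2\exp\Big(-\frac{\epsilon^2}{8n\beta^2}\Big)+\frac{2n\delta}{\beta}.$$

The later extensions [8, 9] also use a good event common to all coordinates. With such an event, an error of order $\sqrt n\,\delta$ can be obtained from isoperimetric inequalities on product spaces [6, 7]. We show that one coordinate suffices when $X$ is symmetric, that is, invariant under all permutations of $S$.

For $T$ with law $\mu^{n-1}$, put
$$D(z,T)=X(z,T)-\mathbb E_uX(u,T),\qquad \sigma(T)^2=\mathbb E_zD(z,T)^2 .$$

**Theorem 2.2** *Let $X$ be symmetric with $|X|\le1$, let $1\le m\le n$, and let $Y=X-\mathbb E_{[m]}X$. Then*
$$\mathbb E|Y|\le2\sqrt m\;\mathbb E\sigma. \tag{1}$$
*If $X$ is $(\beta,\delta)$-stable, then*
$$\mathbb EY^2\le4m\beta^2+8\sqrt m\,\delta, \tag{2}$$
*and for all $\epsilon,\epsilon'>0$,*
$$\mathbb P(|Y|>\epsilon+\epsilon')\le2\exp\Big(-\frac{\epsilon^2}{8m\beta^2}\Big)+\frac{2\sqrt m\,\delta}{\epsilon'}. \tag{3}$$

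Taking $m=n$ and $\epsilon'=\sqrt n\beta$ makes the last term $2\delta/\beta$. Thus the factor $n$ in Theorem 2.1 disappears. The proof is in the spirit of semigroup proofs of Pisier-type inequalities, such as [15], with averaging over subsamples in place of the semigroup.

PROOF: Let $w_1,w_2,\dots$ be fresh independent points with law $\mu$. For $B\subseteq[m]$ of size $r\ge1$, set
$$T_B=\big((z_l)_{l\in[n]\setminus B},\,w_1,\dots,w_{r-1}\big).$$
This vector has law $\mu^{n-1}$ and is independent of $(z_i)_{i\in B}$. For a bounded function $H(z,T)$, define
$$L_rH=\binom mr^{-1}\sum_{B\subseteq[m],\,|B|=r}\mathbb E_w\Big[\frac1r\sum_{i\in B}H(z_i,T_B)\Big]. \tag{4}$$
By symmetry of $X$,
$$\mathbb E_wD(z_i,T_B)=\mathbb E_{B\setminus\{i\}}X-\mathbb E_BX .$$
Removing a uniform element from a uniform $r$-subset leaves a uniform $(r-1)$-subset. The sum over $r$ therefore telescopes:
$$Y=\sum_{r=1}^mL_rD .$$

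Now take $H(z,T)=D(z,T)1_\Gamma(T)$ for a measurable set $\Gamma$. Given $T_B$, the bracket in (4) is a mean of $r$ i.i.d. centered variables of variance $\sigma(T_B)^21_\Gamma(T_B)$. By Jensen's inequality, $\|L_rH\|_p\le r^{-1/2}\|\sigma1_\Gamma\|_p$ for $p=1,2$. Since $c=\sum_{r\le m}r^{-1/2}\le2\sqrt m$, we get
$$\Big\|\sum_{r=1}^mL_r(D1_\Gamma)\Big\|_p\le2\sqrt m\,\|\sigma1_\Gamma\|_p,\qquad p=1,2. \tag{5}$$
Taking $\Gamma$ to be the whole space gives (1).

Suppose that $X$ is $(\beta,\delta)$-stable. Let $\Gamma$ be the set of $T$ over which the section of the good event has positive $\mu$-measure. By Fubini's theorem, $\mathbb P(T\notin\Gamma)\le\delta$. For $T\in\Gamma$, the function $X(\cdot,T)$ takes values in an interval of length $2\beta$, so $\sigma(T)\le\beta$. Since $\sigma\le1$ everywhere,
$$\mathbb E\sigma\le\beta+\delta,\qquad\mathbb E\sigma^2\le\beta^2+\delta. \tag{6}$$

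Write $Y=U+V$, where $U=\sum_rL_r(D1_\Gamma)$ and $V=\sum_rL_r(D1_{\Gamma^c})$. By (5), $\|U\|\le2\sqrt m\,\beta$ and $\mathbb E|V|\le2\sqrt m\,\delta$. As $|Y|\le2$,
$$\|Y\|^2=\langle Y,U\rangle+\langle Y,V\rangle\le\tfrac12\|Y\|^2+2m\beta^2+4\sqrt m\,\delta .$$
This proves (2).

Hoeffding's lemma, applied given $T_B$, and Jensen's inequality yield
$$\mathbb E\exp\big(tL_r(D1_\Gamma)\big)\le\exp\big(t^2\beta^2/(2r)\big),\qquad t\in\mathbb R.$$
With the weights $a_r=r^{-1/2}/c$, convexity gives
$$\mathbb Ee^{tU}\le\sum_ra_r\,\mathbb E\exp\big(tL_r(D1_\Gamma)/a_r\big)\le e^{2m\beta^2t^2}.$$
Chernoff's bound for $U$ and Markov's inequality for $V$ prove (3). ∎

**Example** For the majority of an odd number $n$ of uniform signs, $\mathbb E|X-\mathbb EX|=1$ and $\mathbb E\sigma\sim\sqrt{2/(\pi n)}$. So the order $\sqrt m$ in (1) is optimal. Symmetry cannot be dropped. The tribes function [16] has variance bounded away from zero, although each coordinate is pivotal with probability only $O(\log n/n)$.

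## 3 Pseudostability and Rates of Error Stability

Let $f_S$ be the loss function of the hypothesis learned from $S$. We assume that $f_S$ does not depend on the order of $S$, and we scale the loss so that $0\le f_S\le1$. The generalization error is
$$G(S)=\mathbb E_zf_S(z)-\frac1n\sum_{i=1}^nf_S(z_i).$$
The algorithm *generalizes* if $G\to0$ in probability, or equivalently if $\mathbb EG^2\to0$.

**Definition 3.1** *An algorithm is $(\beta,\delta)$ error stable if $G$ is $(\beta,\delta)$-stable.*

The Empirical Error and Expected Error stabilities of [1] together imply this, with $\beta=\beta_{emp}+\beta_{exp}$ and $\delta=\delta_{emp}+\delta_{exp}$.

**Definition 3.2** *For $1\le m\le n$, the pseudostability coefficient at scale $m$ is*
$$\alpha_m=\Big\|\,\mathbb E\big[f_S(z)-f_{S^{1,z}}(z)\,\big|\,z_{m+1},\dots,z_n\big]\Big\|,$$
*where $z$ has law $\mu$ and is independent of $S$.*

We have $\alpha_1\ge\dots\ge\alpha_n=|\mathbb EG|$, and $\alpha_n$ is the CV-Pseudostability coefficient of [1].

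**Theorem 3.1** *For every $(\beta,\delta)$ error stable algorithm and every $1\le m\le n$,*
$$\mathbb EG^2\le\alpha_m^2+2\beta+4m\beta^2+10\sqrt m\,\delta .$$
*Moreover, for $\epsilon,\epsilon'>0$,*
$$\mathbb P(|G|>\alpha_n+\epsilon+\epsilon')\le2e^{-\epsilon^2/(8n\beta^2)}+2\sqrt n\,\delta/\epsilon'.$$

Our main result identifies all the admissible rates.

**Theorem 3.2** *Let $m_n\in[n]$ and $\beta_n,\delta_n\in[0,1]$, and put $\rho_n=\beta_n+\delta_n$. The following are equivalent.*

**(A)** *For every distribution, every symmetric algorithm that is $(\beta_n,\delta_n)$ error stable and has $\alpha_{m_n}\to0$ generalizes.*

**(B)** *The rates satisfy all three conditions:*

1. *$\rho_n\to0$;*
2. *$\rho_n\sqrt{m_n}$ is bounded;*
3. *$\rho_n\sqrt{m_n}\to0$ along every subsequence on which $m_n/n\to1$.*

For $\delta=0$ we can also give the finite-sample answer. Put
$$\lambda_m(k)=\binom{n-m}{k}\Big/\binom nk,\qquad0\le k\le n.$$
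This is the probability that a uniform $m$-subset of $[n]$ misses a fixed $k$-subset. It is nonincreasing in $k$, and
$$1-mk/n\le\lambda_m(k)\le(1-m/n)^k\le e^{-mk/n}. \tag{7}$$

**Theorem 3.3** *Let $1\le m\le n$ and $\alpha,\beta\in[0,1]$. Set*
$$W=\max_{0\le k\le n}\ \min\Big\{1,\ \frac{\alpha^2}{\lambda_m(k)},\ \frac{n\beta^2}{k}\Big\},\qquad\Psi=W+\min\{\beta,n\beta^2\},$$
*where any fraction with denominator zero is $+\infty$. Then*
$$\frac{\Psi}{400}\le\sup\mathbb EG^2\le2\Psi .$$
*The supremum is over all distributions and all symmetric $(\beta,0)$ error stable algorithms with $\alpha_m\le\alpha$.*

We prove the upper bounds here and the lower bounds in Section 4.

Recall the orthogonal Hoeffding decomposition $Y=\sum_{A\subseteq[n]}Y_A$ (see [5]). It satisfies $\mathbb E_BY=\sum_{A\cap B=\emptyset}Y_A$. Write $Y^{(k)}=\sum_{|A|=k}Y_A$. Since $G$ is symmetric, so is each $G^{(k)}$, and $\|G_A\|$ depends only on $|A|$. Hence
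$$\|\mathbb E_{[j]}G\|^2=\sum_k\lambda_j(k)\|G^{(k)}\|^2,\qquad v_j:=\|G-\mathbb E_{[j]}G\|^2=\sum_k\big(1-\lambda_j(k)\big)\|G^{(k)}\|^2. \tag{8}$$
In particular, $v_1=\sum_k\frac kn\|G^{(k)}\|^2$, and $v_j\le jv_1$ by (7). Put $\tau=\mathbb E|G-\mathbb E_{[1]}G|$.

**Proposition 3.1** *For every symmetric algorithm and every $m$,*
$$\mathbb EG^2\le\alpha_m^2+2\tau+v_m. \tag{9}$$
*For every integer $0\le K\le n-m$, with $j=\lceil n/(K+1)\rceil$,*
$$\mathbb EG^2\le\frac{\alpha_m^2}{\lambda_m(K)}+2\sqrt{v_1}+\min\Big\{\frac{nv_1}{K+1},\ 2v_j\Big\}. \tag{10}$$

PROOF: Let $h=\mathbb E_zf_S(z)-f_S(z_1)$ and $P=\mathbb E_{[1]}h$. Exchanging $z$ and $z_1$ in the second term of Definition 3.2 gives $\alpha_m=\|\mathbb E_{[m]}h\|=\|\mathbb E_{[m]}P\|$. The function $P$ is symmetric in $z_2,\dots,z_n$ and does not depend on $z_1$. Therefore
$$\alpha_m^2=\sum_{k=0}^{n-1}\frac{\binom{n-m}k}{\binom{n-1}k}\|P^{(k)}\|^2\ge\sum_k\lambda_m(k)\|P^{(k)}\|^2. \tag{11}$$

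Next we move a difference onto a test function, as in the method of exchangeable pairs [17]. For bounded symmetric $Y$, exchangeability gives $\langle G,Y\rangle=\langle h,Y\rangle$. Since $|h|\le1$,
$$\langle G,Y\rangle=\langle P,Y\rangle+\langle h,Y-\mathbb E_{[1]}Y\rangle\le\langle P,Y\rangle+\mathbb E|Y-\mathbb E_{[1]}Y|. \tag{12}$$

To prove (9), take
$$Y=\binom nm^{-1}\sum_{|B|=m}\mathbb E_BG=\sum_k\lambda_m(k)G^{(k)},$$
and let $x=\|\mathbb E_{[m]}G\|$. By (8), $\langle G,Y\rangle=x^2$. By (11) and Cauchy–Schwarz, $\langle P,Y\rangle\le\alpha_mx$. Each $\mathbb E_B$ is an $L^1$ contraction commuting with $\mathbb E_{[1]}$, so the last term of (12) is at most $\tau$. Thus $x^2\le\alpha_mx+\tau$, which implies $x^2\le\alpha_m^2+2\tau$. Since $\mathbb EG^2=x^2+v_m$, we obtain (9).

To prove (10), take $Y=\sum_{k\le K}G^{(k)}$. By (11), $\sum_{k\le K}\|P^{(k)}\|^2\le\alpha_m^2/\lambda_m(K)$. By orthogonality, $\|Y-\mathbb E_{[1]}Y\|^2\le v_1$. So (12) gives
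$$\|Y\|^2\le\alpha_m\lambda_m(K)^{-1/2}\|Y\|+\sqrt{v_1},$$
and hence $\|Y\|^2\le\alpha_m^2/\lambda_m(K)+2\sqrt{v_1}$.

For $k>K$ we have $k/n\ge(K+1)/n$ and $1-\lambda_j(k)\ge1-e^{-1}\ge\frac12$. By (8), $\sum_{k>K}\|G^{(k)}\|^2$ is at most the minimum in (10). ∎

PROOF OF THEOREM 3.1: Applying (2) and (6) to $X=G$ gives
$$\tau\le\beta+\delta,\qquad v_1\le\beta^2+\delta,\qquad v_j\le4j\beta^2+8\sqrt j\,\delta. \tag{13}$$
Substituting in (9) proves the first claim. The second is (3) with $m=n$. ∎

PROOF OF THEOREM 3.2, (B) ⇒ (A): We drop the index $n$. It suffices to show that every subsequence has a further subsequence on which $\mathbb EG^2\to0$. We may therefore assume that $m/n\to\theta$, and that $m$ is either bounded or tends to infinity.

If $m$ is bounded or $\theta=1$, then $\rho\sqrt m\to0$ by condition 1 or 3, and Theorem 3.1 applies.

Suppose that $m\to\infty$ and $\theta<1$. By condition 2, $\rho\sqrt m\le C$ for some $C$. Fix $a\ge1$ and take $K=\lfloor an/m\rfloor$. Then $K=o(n)$, so eventually $K<n-m$, and
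$$\lambda_m(K)\ge\Big(1-\frac m{n-K}\Big)^K\ge\exp\Big(-\frac{Km}{n-K-m}\Big).$$
Thus $\liminf\lambda_m(K)\ge e^{-a/(1-\theta)}>0$, and the first term of (10) tends to zero. The second tends to zero by (13). Finally, $j\le m/a+1$, so (13) gives
$$\limsup\mathbb EG^2\le 2\limsup v_j\le\frac{8C^2}a+\frac{16C}{\sqrt a}.$$
Let $a\to\infty$. ∎

PROOF OF THEOREM 3.3, UPPER BOUND: We have $v_1\le\beta^2$, and the term $k=0$ gives $W\ge\alpha^2$. If $\beta<1/n$, then
$$\mathbb EG^2=\alpha_n^2+v_n\le\alpha^2+n\beta^2\le\Psi .$$
If $W=1$, the bound is trivial.

Otherwise $\beta\ge1/n$ and $W<1$. Let $K$ be the largest $k\le n-m$ with $\alpha^2/\lambda_m(k)\le W$. At $k=K+1$, the first two entries of the minimum defining $W$ both exceed $W$. Hence $n\beta^2/(K+1)\le W$, and (10) gives $\mathbb EG^2\le2W+2\beta=2\Psi$. ∎

## 4 Lower Bounds Using Parities

All our examples use the uniform distribution on $[0,1)\times\{-1,1\}$. We call the two components of a point its *position* and its *sign*. Given a function $g(S,z)$ that is symmetric in $S$ and satisfies $|g|\le\frac12$, define
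$$f_S(z)=\tfrac12-g(S,z)\,1\{z\in S\}.$$
This is the absolute loss of the predictor $f_S$ when all labels are zero. Altering a predictor only on the training points is a familiar device [4, Example 3.11].

The expected error is identically $\frac12$, and
$$G=\frac1n\sum_ig(S,z_i),\qquad\alpha_m=\|\mathbb E_{[m]}\,g(S,z_1)\|.$$
In each example $G$ will be *strongly* stable. The lower bounds therefore also hold for the two separate error stabilities of [1], whether these are required for one index or for all indices at once.

Fix integers $k,q\ge1$ with $kq\le n$, and divide $[0,1)$ into $q$ equal cells. Let $N_c$ be the number of sample points in cell $c$. Let $\xi_c$ be the product of their signs if $N_c\ge k$, and let $\xi_c=0$ otherwise. Put
$$\Xi=\sum_{c=1}^q\xi_c,\qquad J=\#\{c:N_c\ge k\}.$$

Replacing any point changes at most two of the $\xi_c$, so it changes $\Xi$ by at most $4$. Given the positions, $\Xi$ is a sum of $J$ independent uniform signs. A binomial variable is at least the integer part of its mean with probability at least $\frac12$ [18]. Together with $J\le q$, this gives
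$$\mathbb EJ\ge q/2,\qquad\mathbb P(J\ge q/4)\ge1/3. \tag{14}$$
We write $\operatorname{clip}(x)=\max\{-1,\min\{x,1\}\}$.

**Proposition 4.1** *Let $\phi$ be odd with $|\phi|\le\frac12$, and let $g(S,z)=\phi(\Xi)$. Then $G=\phi(\Xi)$ and $\alpha_m^2\le\lambda_m(k)\,\mathbb EG^2$.*

PROOF: Let $|A|<k$. Condition on all positions and on the signs indexed by $A$. Every cell with $N_c\ge k$ still contains a free sign, so the conditional law of $\Xi$ is symmetric about zero. Hence $\mathbb E[G\mid(z_i)_{i\in A}]=0$ for all such $A$, and so $G^{(l)}=0$ for $l<k$. Here $\alpha_m=\|\mathbb E_{[m]}G\|$, and the claim follows from (8). ∎

PROOF OF THEOREM 3.3, LOWER BOUND: We attain the two parts of $\Psi$ separately.

*The term $W$.* Let $k$ attain the maximum. If $k=0$, the constant $g=\alpha/2$ gives $\mathbb EG^2=W/4$. Otherwise take $q=\lfloor n/k\rfloor\ge n/(2k)$, and use Proposition 4.1 with
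$$\phi(x)=\frac{\sqrt W}6\operatorname{clip}(x/\sqrt q).$$
A replacement changes $G$ by at most $\frac46\sqrt{2kW/n}\le\beta$. Also $\alpha_m^2\le\lambda_m(k)W\le\alpha^2$.

Let $y=\Xi^2/q$. Then $\mathbb Ey=\mathbb EJ/q\ge\frac12$ and $\mathbb Ey^2\le3\,\mathbb EJ^2/q^2\le3\,\mathbb Ey$. Since $\min\{1,y\}\ge\frac23y-\frac19y^2$,
$$\mathbb EG^2=\frac W{36}\,\mathbb E\min\{1,y\}\ge\frac W{216}.$$

*The term $\min\{\beta,n\beta^2\}$.* For $1\le k\le n$ and $0\le b\le\frac12$, take $q=\lfloor n/k\rfloor$ and
$$g(S,z)=\frac{bk\,\xi_c}{\max\{N_c,1\}}\quad\text{for $z$ in cell }c. \tag{15}$$
Then $|g|\le b$. Flipping the sign of $z_1$ negates $g(S,z_1)$, so $\alpha_m\le\alpha_1=0$. Here $G=bk\,\Xi/n$. A replacement changes it by at most $4bk/n$, and (14) gives $\mathbb EG^2\ge b^2k/(4n)$.

If $\beta\ge1/n$, choose $b=\frac14$ and $k=\lfloor n\beta\rfloor$, which gives $\mathbb EG^2\ge\beta/128$. If $\beta<1/n$, choose $b=n\beta/4$ and $k=1$, which gives $\mathbb EG^2\ge n\beta^2/64$.

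Altogether, $\Psi\le(216+128)\sup\mathbb EG^2$. ∎

The next construction allows exceptional samples. It extends the majority example of [1].

**Proposition 4.2** *Let $\rho=\beta+\delta>0$. There is an odd $\phi$ with $|\phi|\le\frac12$ such that $\phi(\Xi)$ is strongly $(\beta,\delta)$-stable and $|\phi(x)|=\frac12$ for $|x|>16/\rho$. Along any sequence with $q\to\infty$ and $\rho\sqrt q\ge c>0$, we have $\liminf\mathbb E\phi(\Xi)^2>0$.*

PROOF: If $\beta\ge\rho/2$, take $\phi(x)=\frac12\operatorname{clip}(\beta x/2)$.

Otherwise $\delta>\rho/2$. Since
$$\int_0^{8/\delta}\mathbb P\big(\big||\Xi|-t\big|\le4\big)\,dt\le8,$$
the integrand is at most $\delta$ for some $t\in[0,8/\delta]$. Take $\phi(x)=\frac12\operatorname{sgn}(x)1\{|x|>t\}$. When $\big||\Xi|-t\big|>4$, no replacement changes $\phi(\Xi)$.

For the last claim, note that $16/\rho\le32\sqrt J/c$ on the event $J\ge q/4$. By (14) and the central limit theorem,
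$$\liminf\mathbb E\phi(\Xi)^2\ge\tfrac1{12}\,\mathbb P\big(|\mathcal N(0,1)|>32/c\big)>0.\qquad∎$$

PROOF OF THEOREM 3.2, (A) ⇒ (B): For each way in which (B) can fail, we construct a counterexample to (A) along a subsequence. At all other sample sizes we take $g=0$.

*Condition 3 fails.* Along a subsequence, $m/n\to1$ and $\rho\sqrt n\ge c>0$. Take $k=1$, $q=n$ and $g=\phi(\Xi)$ from Proposition 4.2. This algorithm is $(\beta,\delta)$ error stable and does not generalize. Yet Proposition 4.1 gives $\alpha_m^2\le1-m/n\to0$.

*Condition 2 fails.* Along a subsequence, $\rho\sqrt m\to\infty$. Take $q=\lceil\sqrt m/\rho\rceil$ and $k=\lfloor n/q\rfloor$. Then $q\to\infty$, $q/m\to0$ and $\rho^2q\to\infty$. In particular, $k\ge n/(2q)$ for large $n$. The algorithm from Proposition 4.2 is again error stable and does not generalize, while
$$\alpha_m^2\le\lambda_m(k)\le e^{-m/(2q)}\to0 .$$

*Condition 1 fails.* Along a subsequence, $\max\{\beta,\delta\}\ge c>0$. Fix $q\ge4$ with $1/q\le c$ and $q^22^{3-q}\le c$. For large $n$, let $k=\lfloor n/(2q)\rfloor$ and
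$$F=\xi_1\,1\{\xi_2=\dots=\xi_q=1\}.$$
Set $g(S,z)=kF/(2\max\{N_1,1\})$ for $z$ in the first cell, and $g(S,z)=0$ elsewhere. Then $|g|\le\frac12$ and $G=kF/(2n)$. Flipping the sign of $z_1$ negates $g(S,z_1)$, so $\alpha_m=0$ for every $m$.

Since $|G|\le1/(4q)$, the function $G$ is strongly $(c,0)$-stable. If at least three of $\xi_2,\dots,\xi_q$ differ from $1$, then $G$ is zero before and after any replacement. The complementary event has probability at most $\binom{q-1}22^{3-q}\le c$. So $G$ is also strongly $(0,c)$-stable, and hence strongly $(\beta,\delta)$-stable along the subsequence.

By the law of large numbers, $\mathbb P(J=q)\to1$. Therefore $\mathbb EG^2\to2^{1-q}/(16q^2)>0$. ∎

## 5 Bounding Generalization Error without Rate Conditions

At scale $1$ no rate is needed. Since $v_1=\langle G,G-\mathbb E_{[1]}G\rangle\le\tau$, inequality (9) gives
$$\mathbb EG^2\le\alpha_1^2+3\tau. \tag{16}$$

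Up to constants, this contains the second theorem of [1] (Proposition 6.3 there). Let $\gamma=\mathbb E|f_S(z)-f_{S^{1,z}}(z)|$. Strong CV stability, as used in [1], gives $\gamma\le\beta_{cv}+\delta_{cv}$. Jensen's inequality gives $\alpha_1^2\le\gamma$.

To bound $\tau$ we use two comparisons from [4] and [1]. Let $u$ be a fresh point. Passing through $f_{S^{1,u}}(u)$ and $f_{S^{2,z}}(z_2)$, respectively, shows that
$$\mathbb E|f_S(u)-f_{S^{1,z}}(u)|\le2\gamma,\qquad\mathbb E|f_S(z_2)-f_{S^{1,z}}(z_2)|\le2\gamma .$$
Hence $\tau\le\mathbb E|G(S)-G(S^{1,z})|\le4\gamma+1/n$, and (16) yields $\mathbb EG^2\le13\gamma+3/n$.

Inequality (16) applies to strictly more algorithms. In (15), take $b=\frac14$ and any $k=o(n)$. Then $\alpha_1=0$ and $\tau\le k/n\to0$, whereas
$$\gamma=\mathbb E|g(S,z_1)|=\frac{bk}{n}\,\mathbb EJ\ge\frac1{16}.$$
This algorithm is therefore neither CV stable nor uniformly stable.

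Finally, the two hypotheses become necessary once the scale is allowed to grow.

**Proposition 5.1** *A symmetric algorithm generalizes if and only if $\tau\to0$ and $\alpha_{m_n}\to0$ for every sequence $m_n\to\infty$ with $m_n\le n$.*

PROOF: Suppose both conditions hold. Choose $m_n\to\infty$ slowly enough that $m_n\tau\to0$, and use (9) with $v_m\le mv_1\le m\tau$.

Conversely, suppose that $\|G\|\to0$. Then $\tau\le2\|G\|\to0$. Put $h_i=\mathbb E_zf_S(z)-f_S(z_i)$ and $\bar h=\frac1m\sum_{i\le m}h_i$. The variables $h_i-G$ are exchangeable, are bounded by $1$ in absolute value, and sum to zero. Their pairwise inner products are thus nonpositive, so $\|\bar h-G\|^2\le1/m$. By symmetry,
$$\alpha_m=\|\mathbb E_{[m]}\bar h\|\le\|G\|+m^{-1/2}.\qquad∎$$

## 6 Remarks

At $m=n$, Theorem 3.2 closes the gap between $n^{-3/2}$ and $n^{-1/2}$ left in [1], under a hypothesis on a single coordinate. The boundary depends on the scale. Rates of order $n^{-1/2}$ do not suffice for ordinary pseudostability, however small the constant. They suffice with any constant once half of the sample is held fixed.

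Theorem 3.3 gives the finite-sample worst case for $\delta=0$, and its upper bound uses only $v_1\le\beta^2$. For $\delta>0$ we have determined exactly when the error must vanish, but we do not claim that Theorem 3.1 is tight for every choice of parameters.
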